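# On Holding a Stack in an RNN with Finite Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Korsky and Berwick proved that a Gated Recurrent Unit (GRU) can recognize any context-free language after a relabeling. Their network has infinite edge weights, divides one hidden node by another, and uses precision proportional to the input length. Is any of this necessary? For the standard Chomsky–Schützenberger relabeling, we prove that none of it is. A one-layer GRU or tanh RNN with finite real weights and an affine output computes the indicator function of the relabeled language to within any $\varepsilon>0$. It stays correct when arbitrarily many blank symbols are inserted and an adversary perturbs every hidden node at every step by $2^{-C(d+1)}$, where $d$ is the nesting depth and $C$ depends on the network. The construction handles balanced strings in which the types of sibling parentheses increase, but not the full Dyck language.

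We also prove three limits for these architectures. The error $\varepsilon$ cannot be $0$ for a nonregular language. For a stack with two symbols, the noise must be exponentially small in $d$. Finally, a network that tolerates such noise through arbitrarily many blanks cannot hold most stacks of depth $d$ at a fixed point or on a cycle of length $o(d)$.

## Introduction

A recurrent network that processes nested structure must keep something like a stack in a hidden state of fixed dimension. With piecewise-linear activations this is well understood: the stack is stored in the digits of a number, and a pop undoes a push exactly [2], [3]. With the hyperbolic tangent, pushing and popping make small errors, and so does leaving the stack alone.

Kilian and Siegelmann [4] showed that tanh networks are nevertheless Turing universal, but their simulation has exponential slowdown. For networks that take one step per token, Weiss, Goldberg and Yahav [5] argued that tanh RNNs and GRUs cannot count stably, and Merrill [6] proved that their saturated versions are finite automata. Hewitt et al. [7] handle bounded nesting depth with networks whose size grows with the bound. Cancelling Taylor terms of tanh slows the drift of a stored number without removing it [8].

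Korsky and Berwick [1] built a GRU that handles unbounded depth. It shrinks its stack by a large factor at every token, which makes the errors summable. Since the stack then tends to zero, they read it with infinite weights and a division. They ask whether the infinite weights can be removed from their theorem on context-free languages, and whether that theorem extends to Turing recognizable languages.

Here we remove the infinite weights, the division and the shrinking with time together. Like theirs, our result holds up to relabeling. It applies to the standard Chomsky–Schützenberger representation of each context-free language, though not to every representation. It also applies to a relabeling of each Turing recognizable language, and directly to the bracketed parse trees of any context-free grammar. The outputs have a constant margin, and $O(d+1)$ bits per node suffice at nesting depth $d$, however long the input and however many blanks it contains. We know of no earlier tanh RNN or GRU with these guarantees for an unbounded stack over two or more symbols.

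The proof has two parts. First, the scale of the stack is tied to its depth, and the errors are summed over the parse tree. Contraction followed by expansion is a known mechanism in trained networks [9], and we detect mismatches by the classical ping-pong argument for free groups. Second, we build a cell that holds any small nonzero real number $y$ forever, to within $3y^2$. The number sets the period of an oscillator, and the oscillator locks to the network's own time steps. Periodic refreshing of analog counters appears in [4], the oscillator is of the type in [10], and smooth maps with infinitely many stable cycles are studied in [11].

## 1 Simple RNNs

Fix a bounded, nonconstant, smooth (that is, $C^\infty$) function $f$, such as $\tanh$, and a number $\lambda\in[0,1)$. We consider networks
$$h_t=\lambda h_{t-1}+(1-\lambda)f(W_xx_t+W_hh_{t-1}+b_h),\qquad o_t=W_oh_t+b_o$$
with finite real weights, where $x_t$ is the one-hot vector of the $t$th letter. The usual simple RNN has $\lambda=0$. We need $\lambda=1/2$ in Section 2. In an *$\eta$-noisy run*, an adversary changes each hidden node by at most $\eta$ after each update.

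Let $B_n=\{(_1,)_1,\dots,(_n,)_n\}$, and let $D_n\subseteq B_n^*$ be the Dyck language of balanced words. The *height* $\operatorname{ht}(w)$ is the number of opening parentheses in $w$ minus the number of closing ones. Call $w$ *ordered* if it has no factor $)_i(_j$ with $i\ge j$. Let $O_n$ be the set of ordered words in $D_n$.

An *ordered bracket language* is a language
$$L=R\cap\varphi_1^{-1}(O_n)\cap\dots\cap\varphi_k^{-1}(O_n),$$
where $R\subseteq\Sigma^*$ is regular and the $\varphi_i:\Sigma^*\to B_n^*$ are homomorphisms. A letter that $\varphi_i$ erases is a *blank* for $\varphi_i$. The *depth* of $w\in\Sigma^*$ is the largest height of a prefix of any $\varphi_i(w)$. Our goal is to recognize all such languages.

We first describe the maps that one layer can compute. Choose $s$ so that $g(y)=f(y+s)-f(y)$ is not identically zero. Since $f$ is bounded, $g$ is bounded and nonconstant. Let $\mathcal N$ be the linear span of the functions $v\mapsto g(a\cdot v+b)$ on $\mathbb R^N$. Hornik [12] proved that for every bounded, nonconstant, smooth $g$, this span is dense in $C^\infty(\mathbb R^N)$. The topology is that of uniform convergence of each derivative on compact sets.

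**Lemma 1.1.** Let $G:\mathbb R^N\to\mathbb R$ be smooth. Fix a compact set, a point $v^*$, an integer $k\ge0$ and $\delta>0$.

(a) Some $\Phi\in\mathcal N$ satisfies $|\Phi-G|\le\delta|v-v^*|^k$ on the compact set. For $k=0$, continuity of $G$ suffices.

(b) If $G=cv_1+v_1^3G_1$ with $c$ constant and $G_1$ smooth, some $\Phi\in\mathcal N$ satisfies $|\Phi-G|\le\delta|v_1|^3|v-v^*|^k$ there.

*Proof.* We prove (a) with any dense subspace $\mathcal D$ of $C^\infty$ in place of $\mathcal N$. Let $J$ send a function to its derivatives of order less than $k$ at $v^*$. The range of $J$ has finite dimension, so $J(\mathcal D)$, being dense in it, equals it. Choose a linear right inverse $\iota$ of $J$ with values in $\mathcal D$. If $\Phi_j\in\mathcal D$ tend to $G$, then so do $\Phi_j+\iota J(G-\Phi_j)$, and these have the same image under $J$ as $G$. Taylor's theorem gives the bound. The statement for continuous $G$ follows by uniform approximation.

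For (b), take a third difference of $\Psi\in\mathcal N$:
$$\sum_{j=0}^3(-1)^{3-j}\binom3j\Psi(jv_1,v_2,\dots,v_N)=v_1^3\,(T\Psi)(v),$$
where
$$(T\Psi)(v)=\int_{[0,1]^3}\partial_1^3\Psi\big((s_1+s_2+s_3)v_1,v_2,\dots,v_N\big)\,ds.$$
Thus $v_1^3\,T\Psi\in\mathcal N$. The operator $T$ is continuous on $C^\infty$, and its range contains every monomial. Hence $T\mathcal N$ is dense.

By (a) in one variable, $\mathcal N$ contains a function $\ell=cv_1+v_1^3\ell_1(v_1)$ with $\ell_1$ smooth. Apply (a) with $\mathcal D=T\mathcal N$ to approximate $G_1-\ell_1$ by some $T\Psi$, and put $\Phi=\ell+v_1^3\,T\Psi$. ∎

Call a map $F:\mathbb R^N\to\mathbb R^N$ *realizable* if each $F_i(v)-\lambda v_i$ lies in $\mathcal N$. Subtracting $\lambda v_i$ preserves the hypotheses of Lemma 1.1, with $v_i$ in the role of $v_1$. So the lemma also supplies components of realizable maps.

**Lemma 1.2.** Given realizable maps $F_a$ for $a\in\Sigma$ and a vector $v_0$, there are a network and a matrix $Z$ such that $v_t=v_0+Zh_t$ starts at $v_0$ and satisfies
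$$|v_t-F_{w_t}(v_{t-1})|=O(\eta)$$
in every $\eta$-noisy run on every word $w$. The implied constant depends only on $Z$.

*Proof.* Let $x^{(a)}$ be the entry of the one-hot vector belonging to $a$. The difference $f(y+sx^{(a)})-f(y)$ equals $g(y)$ when the letter is $a$, and is zero otherwise. Also $\mathcal N$ contains the constants. So there are $Z,W,U,b$ such that
$$F_a(v)-\lambda v-(1-\lambda)v_0=(1-\lambda)Zf(Ux+Wv+b)$$
whenever $x$ encodes $a$. Take $W_x=U$, $W_h=WZ$, $b_h=Wv_0+b$ and $h_0=0$. Substitution gives $v_t=F_{w_t}(v_{t-1})+Z\xi_t$, where $\xi_t$ is the noise. ∎

We call the coordinates of $v_t$ *registers*. The stack will occupy two of them.

Choose pairwise nonparallel unit vectors $e_b\in\mathbb R^2$, for $b\in B_n\cup\{\bot\}$, with both coordinates greater than $1/2$. Let $C_b(\gamma)$ consist of the nonzero vectors within angle $\gamma$ of $e_b$ or $-e_b$. Fix $\gamma$ so small that the cones $C_b(2\gamma)$ are disjoint, and that both coordinates of any $Y$ in these cones have absolute value at least $|Y|/4$.

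Write $\bar b$ for the partner of a parenthesis $b$. Define $A_b$ by $A_be_b=\tau e_b$ and $A_be_{\bar b}=\tau^{-1}e_{\bar b}$, so that $A_{\bar b}=A_b^{-1}$. Fix $\tau$ so large that
$$Y\in C_{b'}(2\gamma),\ b'\ne\bar b\quad\Longrightarrow\quad A_bY\in C_b(\gamma/2)\ \text{ and }\ |A_bY|\ge4|Y|.\tag{1}$$
This is possible because these $Y$ are bounded away in angle from $\pm e_{\bar b}$. Put
$$\Gamma=\max_b\|A_b\|,\qquad\Lambda=100n\Gamma^3,\qquad M_{(_i}=\Lambda^{-1}A_{(_i},\qquad M_{)_i}=\Lambda A_{)_i}.$$
For $K\ge1$, a *$K$-orbit* of $b_1\dots b_m\in B_n^*$ is a sequence $Y_0,\dots,Y_m$ with
$$|Y_t-M_{b_t}Y_{t-1}|\le K|M_{b_t}Y_{t-1}|^2.$$
The next lemma says that a whole ordered tree makes an error of the same order as a single step.

**Lemma 1.3.** Let $H=20nK$. Every $K$-orbit of a word in $O_n$ with $H|Y_0|\le1$ satisfies $|Y_m-Y_0|\le H|Y_0|^2$.

*Proof.* We use induction on the length. The word is a concatenation of blocks $(_i\,w'\,)_i$ with $w'\in O_n$. The types $i$ increase strictly, so there are at most $n$ blocks.

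Suppose a block is entered at a point $Y$ with $|Y|\le2|Y_0|$. Then $K|Y|\le1$. Put $M=M_{(_i}$. We have $|MY|\le\Gamma|Y|/\Lambda$, so the point after the opening parenthesis has length at most $2\Gamma|Y|/\Lambda\le|Y_0|$. The induction hypothesis applies to $w'$, and the point after $w'$ is $MY+E$ with
$$|E|\le(K+4H)\Gamma^2|Y|^2/\Lambda^2.$$
Since $K+4H\le81nK$ and $\|M^{-1}\|\le\Lambda\Gamma$, we get $|M^{-1}E|\le K|Y|^2\le|Y|$. The closing parenthesis applies $M^{-1}$ and adds an error of at most $4K|Y|^2$.

So the block moves $Y$ by at most $5K|Y|^2\le20K|Y_0|^2$. Up to $n$ blocks move it by at most $H|Y_0|^2\le|Y_0|$, which also justifies the assumption $|Y|\le2|Y_0|$ for each block in turn. ∎

Next we show that in an ordered word a mismatch is never undone.

**Lemma 1.4.** For each $K$ there is $\rho_K>0$ with the following property. Consider a $K$-orbit of an ordered word $w$, with $Y_0\in C_\bot(\gamma)$ and all points of length at most $\rho_K$. Its last point $Y$ satisfies:

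(a) $Y\in C_\bot(2\gamma)$ if $w\in O_n$, and otherwise $Y\in C_b(2\gamma)$ for some $b\in B_n$;

(b) $|Y|\ge\frac12\Lambda^{-\operatorname{ht}(w)}|Y_0|$;

(c) $|Y|\le2|Y_0|$ if $w$ is a prefix of a word in $O_n$.

*Proof.* Delete factors $(_i)_i$ for as long as possible. This writes $w=u_0b_1u_1\cdots b_lu_l$, where each $u_j\in O_n$ and the *residue* $b_1\cdots b_l$ has no factor $(_i)_i$. Suppose $b_j=\ )_i$ and $b_{j+1}=(_{i'}$. Since $w$ is ordered, the types increase from $b_j$ through the outer blocks of $u_j$ to $b_{j+1}$. Hence $i<i'$. It follows that $b_{j+1}\ne\bar b_j$ for every $j$.

Take $\rho_K$ small. By Lemma 1.3, each $u_j$ turns the vector by at most $\gamma$ and changes its length by a factor in $[1/2,2]$. The error at each $b_j$ turns it by at most $\gamma/2$ and changes its length by a factor in the same interval.

By (1) and induction, the point after $b_ju_j$ lies in $C_{b_j}(2\gamma)$. Moreover, $b_ju_j$ multiplies the length by at least $\Lambda^{-\operatorname{ht}(b_j)}$. This proves (a) and (b). In case (c) every $b_j$ is an opening parenthesis, and $b_ju_j$ multiplies the length by at most $4\Gamma/\Lambda\le1$. ∎

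These lemmas allow an error of order $|Y|^2$ for each parenthesis. We cannot afford such an error for each blank, since there may be arbitrarily many. The following cell makes only one such error during an entire pause. It has a real register $y$ and a complex register $\zeta$, which we regard as two real ones.

**Lemma 1.5.** There are a realizable map $P$ on $\mathbb R\times\mathbb C$ and a constant $c>0$ with the following properties. The map $P$ sends $\{|y|,|\zeta|\le2\}$ into $\{|y|,|\zeta|\le3/2\}$. If $0<|y_0|\le c$, $|\zeta_0-1|\le1/10$ and
$$|(y_t,\zeta_t)-P(y_{t-1},\zeta_{t-1})|\le|y_0|^6$$
at each step, then $|y_t-y_0|\le3y_0^2$ at each step.

*Proof.* All implied constants in this proof are absolute. We choose $\delta>0$ small, and then $c$ small in terms of $\delta$.

*Step 1: the map.* For $|y|<1/7$, consider the flow $\dot\alpha=V(\alpha,y)$ on the circle, where
$$V(\alpha,y)=\cos^2(\alpha/2)+4\pi^2y^2\sin^2(\alpha/2).$$
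We have $\max(y^2,\cos^2(\alpha/2))\le V\le1$ and $|\partial_\alpha V|\le1/2$. The time needed to flow from $0$ to $\alpha$ is
$$\Theta(\alpha,y)=\int_0^\alpha\frac{d\alpha'}{V(\alpha',y)}.$$
For $y\ne0$, a full turn takes time exactly $u=1/|y|$. That is, $\Theta(\alpha+2\pi,y)=\Theta(\alpha,y)+u$.

Fix smooth odd functions $\beta,\psi$ such that, for $\theta\ge0$:

- $0\le\beta(\theta)\le\theta$, with $\beta(\theta)=\theta$ on $[0,0.2]$ and $\beta=0$ on $[0.3,\infty)$;
- $0\le\psi\le1$, with $\psi=1$ on $[0.04,0.3]$ and $\psi=0$ on $[0.4,\infty)$.

Given $\zeta\ne0$, let $\alpha\in(-\pi,\pi]$ be its argument and let $\theta=\Theta(\alpha,y)$. Let $\alpha^*$ be the angle reached from $\alpha$ after time $1-\beta(\theta)$. The ideal update is
$$F(y,\zeta)=\left(\frac{y}{1+\psi(\theta)y^2},\ e^{i\alpha^*}\right).$$
Since $|\theta|\ge|\alpha|$, both $\beta(\theta)$ and $\psi(\theta)$ vanish for $|\alpha|\ge0.4$. We also take them to be zero at $(\alpha,y)=(\pi,0)$, where $\theta$ is infinite. Hence $F$ is smooth, including at $y=0$.

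To extend $F$, take smooth cutoffs with values in $[0,1]$. Let $\chi_1(y)$ equal $1$ for $|y|\le1/10$ and have support in $|y|<1/7$. Let $\chi_2(\zeta)$ equal $1$ for $|\zeta|\ge1/2$ and vanish near $0$. Multiply $\psi(\theta)$ and $e^{i\alpha^*}$ by $\chi_2$, and multiply both components of $F$ by $\chi_1$. Now $F$ is smooth everywhere and both components are bounded by $1$. The first has the form $y+y^3G_1$ with $G_1$ smooth.

Let $r$ denote the distance to $(0,-1)$. By Lemma 1.1 there is a realizable $P$ with
$$|P_1-F_1|\le\delta|y|^3r^2,\qquad|P_2-F_2|\le\delta r^4$$
on $\{|y|,|\zeta|\le2\}$. For small $\delta$, it has the stated range.

*Step 2: one update.* Call a state *good* if $y$ has the sign of $y_0$, $|u-u_0|\le2$, and $\big||\zeta|-1\big|\le\sqrt V/2$. Here $u_0=1/|y_0|$ and $V=V(\arg\zeta,y)$. The initial state is good.

In a good state, $|\zeta+1|\le\sqrt V/2+2|\cos(\alpha/2)|$, so $r^2\le8V$. The noise is at most $\delta|y|^5$, and $y^2\le V$. So the next state is
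$$y'=F_1+O(\delta|y|^3V),\qquad\zeta'=F_2+O(\delta V^2).$$
Write $\beta,\psi$ for the values used in this update. Taking reciprocals gives
$$u'=u+\frac{\psi+O(\delta V)}{u}.\tag{2}$$

From now on we lift angles to the real line, with $\alpha\in[-1,2\pi]$. Along the flow, $\log V$ changes at rate $\partial_\alpha V$. So $V$ varies by a bounded factor on the arc within flow time $3$ of $\alpha$. The flow time $1-\beta$ lies in $[0.7,1.3]$, and the new angle is $\alpha'=\alpha^*+O(\delta V^2)$. It follows that
$$V/3\le\alpha'-\alpha\le2\tag{3}$$
and that $\Theta(\alpha',y)=\Theta(\alpha,y)+1-\beta+O(\delta V)$.

The integrand of $\Theta$ is monotone in $|y|$, and $|\alpha'|\le4\pi$. Replacing $y$ by $y'$ therefore changes $\Theta(\alpha',\cdot)$ by at most $2|u'-u|$. Thus
$$\Theta(\alpha',y')=\Theta(\alpha,y)+1-\beta+O(\delta V+|u'-u|).\tag{4}$$
Finally, $V(\alpha',y')$ is within a constant factor of $V$, and $\big||\zeta'|-1\big|=O(\delta V^2)$. So the next state is good provided that $|u'-u_0|\le2$.

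*Step 3: one turn.* Divide time into rounds. Round $j$ begins with $\Theta(\alpha,y)=\theta_j\in[-0.5,0.6]$ and $u=U_j$. It ends at the first later time when $\Theta(\alpha-2\pi,y)\ge-0.5$, and we then subtract $2\pi$ from $\alpha$. The initial state begins round $0$.

Suppose round $j$ begins in a good state with $|U_j-U_0|\le1.5$. By (4), the first update takes $\Theta$ above $0.4$, and later updates increase it. So $\beta$ and $\psi$ vanish in every update of the round except the first.

By (3), the values of $V$ in the round sum to $O(1)$. By (2), the total variation of $u$ is then $O(1/U_j)$, so the state stays good. Since $V\ge y^2$ is bounded below, the round ends. By (4), it ends with $\theta_{j+1}\le0.6$. Summing (2) and (4), and using that $\delta$ and $c$ are small, we get
$$\theta_{j+1}\equiv\theta_j-\beta(\theta_j)-U_j+E_j\pmod1,\qquad U_{j+1}=U_j+\frac{\psi(\theta_j)+E'_j}{U_j},\tag{5}$$
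with $|E_j|\le0.01$ and $|E'_j|\le0.5$. We may now regard $\theta_j$ modulo $1$, extending $\beta$ and $\psi$ periodically from $[-0.5,0.5]$. This does not change their values on $[-0.5,0.6]$.

*Step 4: barriers.* Let $k$ be an integer, and consider consecutive rounds with $U_j\in[k+0.06,k+0.14]$. In these rounds (5) has two consequences.

- If $|\theta_j|\le0.2$, then $\theta_{j+1}\in[-0.15,-0.05]$. The phase then stays in this interval, on which $\psi=-1$.
- If $0.2<\theta_j<0.7$, then $-0.15\le\theta_{j+1}\le\theta_j-0.05$. So the first case is reached within ten rounds.

Any phase with $\psi\ne-1$ has a representative in $(-0.04,0.7)$. Hence at most eleven of these rounds have $\psi(\theta_j)\ne-1$, and in all the others $U_j$ decreases. Counting also the round that enters the band from below, the total increase is at most $18/(U_0-2)<0.08$. Therefore $U_j$ cannot pass from below the band to above it.

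Since $\beta$ and $\psi$ are odd, the same argument shows that $U_j$ cannot pass downward through $[k-0.14,k-0.06]$. There is a band of each kind within distance $1.08$ of $U_0$, on the appropriate side. By induction, $|U_j-U_0|\le1.08$ for all $j$, so the hypothesis of Step 3 always holds. Every state is therefore good, and
$$|y_t-y_0|\le\frac{2}{u_0(u_0-2)}\le3y_0^2.\qquad∎$$

We can now prove the main theorem.

**Theorem 1.6.** Let $L$ be an ordered bracket language, and let $0<\varepsilon<1/2$. For every bounded, nonconstant, smooth $f$ and every $\lambda\in[0,1)$, there are a network with finite real weights and a constant $\kappa\in(0,1)$ with the following property. For every $d\ge0$ and every $w\in\Sigma^*$ of depth at most $d$, every $\kappa^{d+1}$-noisy run on $w$ satisfies
$$|o_{|w|}-\mathbf 1_L(w)|\le\varepsilon.$$

*Proof.* First suppose $L=R\cap\varphi^{-1}(O_n)$. We specify realizable updates by Lemma 1.1 and assemble them by Lemma 1.2.

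*The stack.* We use registers $Y=(y_1,y_2)$, $\zeta_1$ and $\zeta_2$. On a blank, apply $P$ to each pair $(y_i,\zeta_i)$.

For any other letter $a$, let $M_a$ be the composite of the matrices $M_b$ along $\varphi(a)$. Choose a smooth map from $\mathbb R^2$ into the unit disc that agrees with $M_a$ near $0$. The update of $Y$ approximates this map to within $|Y|^2/16$ on $[-2,2]^2$. The update of $\zeta_i$ is within $1/20$ of $1$ on $|\zeta_i|\le2$. Under small noise, all the $|y_i|$ and $|\zeta_i|$ stay at most $2$ on every input.

Let $\mu\ge1$ bound the norms of the composites along all prefixes of the words $\varphi(a)$, and of their inverses. Put $K=\mu^2+12$. Choose $\rho>0$ so small that
$$8\mu\rho\le\min(\rho_K,c,1/K),\qquad3\rho\le\min(1/2,\sin\gamma),$$
and that each chosen map equals $M_a$ on $|Y|\le4\rho$. Start with $Y=\rho e_\bot$ and $\zeta_1=\zeta_2=1$.

*The finite control.* The language $R'=\{w\in R:\varphi(w)\text{ is ordered}\}$ is regular. Number the states of a DFA for it by integers. A register $q$ starts at the initial state. Its update sends each value within $1/4$ of a state to within $1/8$ of the next state. Under small noise, $q$ always lies within $1/4$ of the correct state.

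*The overflow flag.* Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ up to $1/4$ and equal to $1$ from $3/4$ on. A register $\omega$ starts at $0$. Its update approximates
$$\max\big(\chi(\omega),\ \chi(|Y|/\rho-3)\big)$$
to within $1/8$, for $\omega\in[-1,2]$ and $Y\in[-2,2]^2$. Under small noise, $\omega\le1/4$ as long as all earlier values of $|Y|$ were at most $3\rho$. Once $|Y|\ge4\rho$, we have $\omega\ge3/4$ at all later times.

*The output.* Define two sets of register vectors.

- *Accepting:* $q$ is within $1/4$ of an accepting state, $\omega\le1/4$, $Y\in C_\bot(2\gamma)$, and $\rho/4\le|Y|\le3\rho$.
- *Rejecting:* $q$ is within $1/4$ of a rejecting state, or $\omega\ge3/4$, or $|Y|\ge4\rho$, or $Y\in C_b(2\gamma)\cup\{0\}$ for some $b\in B_n$.

These sets are closed and disjoint. Choose a continuous $Q$ with values in $[0,1]$ that is $1$ on the first and $0$ on the second. Write $F_a$ for the update of the registers $v$ defined so far, which stay in a compact set. Add a register $o$ that starts at $Q(v_0)$. Its update approximates $Q(F_a(v))$ to within $\varepsilon/4$, for $v$ in that compact set and $o\in[-1,2]$. By uniform continuity, $|o_t-Q(v_t)|\le\varepsilon$ under small noise. This register is an affine function of $h_t$, and we take it as the output.

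Choose $\kappa$ so that, for every $d$, the noise in the registers is small in all the senses above and is at most $(\Lambda^{-d}\rho/16)^6$.

*Correctness.* If $w\notin R'$, the final vector is rejecting. So assume $w\in R'$, and write $Y_t$ for the stack registers after $t$ letters. We claim:

> If $|Y_s|<4\rho$ for all $s<t$, then $Y_t$ is the last point of a $K$-orbit of $\varphi(w_1\cdots w_t)$. This orbit starts within $3\rho^2$ of $\rho e_\bot$, and all its points have length at most $8\mu\rho$.

Whenever this conclusion holds, Lemma 1.4 applies. In particular $|Y_t|\ge\Lambda^{-d}\rho/4$, and both coordinates of $Y_t$ have absolute value at least $\Lambda^{-d}\rho/16$.

We prove the claim by induction on $t$. If the first $t$ letters are blanks, it follows from Lemma 1.5. Otherwise let $a=w_s$ be the last of them that is not a blank, and put $Y^*=M_aY_{s-1}$. Then $|Y^*|\le4\mu\rho$. By the claim at time $s-1$, the noise is less than $|Y_{s-1}|^2/2$. Hence
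$$|Y_s-Y^*|\le|Y_{s-1}|^2\le\mu^2|Y^*|^2,$$
and so $|Y_s|\le2|Y^*|$. Also each $\zeta_i$ is within $1/10$ of $1$ at time $s$. If $s<t$, the claim at time $s$ lets us apply Lemma 1.5 to both coordinates, giving
$$|Y_t-Y_s|\le3|Y_s|^2\le12|Y^*|^2.$$
In either case $|Y_t-Y^*|\le K|Y^*|^2$, and so $|Y_t|\le8\mu\rho$. Extend the orbit ending at $Y_{s-1}$ by exact steps along $\varphi(a)$, and replace its last point by $Y_t$. This proves the claim.

Suppose $\varphi(w)\in O_n$. The claim and Lemma 1.4(c) give $|Y_t|\le3\rho$ for all $t$, by induction. Parts (a) and (b) then show that the final vector is accepting.

Suppose $\varphi(w)\notin O_n$. If some $|Y_t|\ge4\rho$, then either the final $\omega$ or the final $|Y|$ makes the vector rejecting. Otherwise the claim and Lemma 1.4(a) do so.

For several homomorphisms, use a separate copy of the registers $v$ for each, and let $Q$ be the product of the functions for the copies. ∎

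The class of languages covered is large.

**Corollary 1.7.** Theorem 1.6 applies to each of the following languages, and to its version with a new blank letter allowed at all positions.

(a) For any context-free $L$, the language $D_n\cap R$ of its standard Chomsky–Schützenberger representation.

(b) For any context-free grammar, its bracketed language [14], preceded by a start marker. This is obtained by replacing each production $p:A\to X_1\cdots X_l$ with $A\to[_p\,X_1\cdots X_l\,]_p$.

(c) For any Turing recognizable $L$, some language that has $L$ as a homomorphic image.

*Proof.* To add a blank, let every $\varphi_i$ erase it and let the DFA for $R$ ignore it.

(a) The standard construction [13] starts from a grammar in Chomsky normal form. It replaces a production $p:A\to BC$ with $A\to(_p^1B)_p^1(_p^2C)_p^2$, and a production $p:A\to a$ with $A\to(_p^1)_p^1(_p^2)_p^2$. The new grammar generates $D_n\cap R$ for a regular $R$, and $L$ is a homomorphic image of this language. We add the empty word to $R$ if it is in $L$. In a generated word, a closing parenthesis is followed by an opening one only in the factors $)_p^1(_p^2$. Number the types with superscript $1$ first. Then $D_n\cap R=O_n\cap R$.

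(b) Use one type of parenthesis for each grammar symbol and one for each production, numbering the grammar symbols first. For the start marker $\vdash$, the start symbol $S$ and each terminal $a$, put
$$\varphi(\vdash)=(_S,\qquad\varphi([_p)=\ )_A\,(_p\,(_{X_l}\cdots(_{X_1},\qquad\varphi(]_p)=\ )_p,\qquad\varphi(a)=\ )_a.$$
These are the pushes and pops of the top-down parser. So, for $w$ without a start marker, $\varphi(\vdash w)$ is balanced exactly when the bracketed grammar generates $w$. A closing parenthesis is followed by an opening one only in $)_A(_p$, so $\varphi(\vdash w)$ is ordered. Let $R$ require that $\vdash$ occurs first and nowhere else.

(c) Every Turing recognizable language is a homomorphic image of an intersection $L_1\cap L_2$ of context-free languages [15]. Apply (b) to grammars for $L_1$ and $L_2$, with the same start marker and disjoint brackets. Let each $\varphi_i$ erase the brackets of the other grammar. Deleting the brackets and the marker maps $R\cap\varphi_1^{-1}(O_n)\cap\varphi_2^{-1}(O_n)$ onto $L_1\cap L_2$. ∎

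**Discussion 1.8.** The hidden states are bounded and the update is smooth. So rounding the weights and the arithmetic to $p$ binary places produces an $O(2^{-p})$-noisy run, with a further output error of $O(2^{-p})$. One fixed network, evaluated with $O(d+1)$ bits, therefore classifies all inputs of depth at most $d$ correctly, whatever their length.

## 2 Gated RNNs

We now turn to the GRU. With $\sigma$ the logistic function and $\circ$ the entrywise product, it is given by
$$\begin{aligned}
z_t&=\sigma(W_zx_t+U_zh_{t-1}+b_z),\\
r_t&=\sigma(W_rx_t+U_rh_{t-1}+b_r),\\
h_t&=z_t\circ h_{t-1}+(1-z_t)\circ\tanh\big(W_hx_t+U_h(r_t\circ h_{t-1})+b_h\big),\\
o_t&=W_oh_t+b_o.
\end{aligned}$$
All weights are finite throughout this section.

**Theorem 2.1.** The conclusions of Theorem 1.6 and Corollary 1.7 hold for GRUs.

*Proof.* Set all weights and biases of both gates to zero, so that $z_t=r_t=1/2$. After $U_h$ is doubled, this is the network of Section 1 with $f=\tanh$ and $\lambda=1/2$. ∎

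**Discussion 2.2.** For the standard relabeling, this gives Theorem 2.13 of [1] without infinite weights or a nonlinear output, although without its bound on the number of nodes.

Some relabeling is unavoidable, by a counting argument in the spirit of [3]. Consider the context-free language of words $s_1\#\cdots\#s_k\#\#s$, where the $s_i$ are nonempty binary words and the reversal of $s$ is one of them. The $2^{2^l}-1$ nonempty sets of words of length $l$ give prefixes that are pairwise distinguished by suffixes of length $l+2$. The updates are Lipschitz, so a constant margin would put the corresponding hidden states $2^{-O(l)}$ apart. A bounded set in fixed dimension has room for only $2^{O(l)}$ such points.

The remaining results limit how far Theorem 2.1 can be strengthened. They use two properties shared by GRUs and simple tanh RNNs. The updates are real analytic, and they preserve the cube $\mathcal B=[-B,B]^m$, where $m$ is the number of hidden nodes and $B=\max(1,\|h_0\|_\infty)$. First, $\varepsilon$ cannot be $0$, even without noise.

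**Theorem 2.3.** If the output of a GRU or simple tanh RNN equals $\mathbf 1_L(w)$ on every word $w$, then $L$ is regular.

*Proof.* By a theorem of Frisch [16], the ring of germs of real-analytic functions along a compact cube is Noetherian. Take the zero sets of its ideals as closed sets. The set of reachable hidden states then becomes a Noetherian topological space, so it has finitely many irreducible components.

Each update is continuous in this topology, so it maps each component into some component. Each component is covered by the closed sets $\{o=0\}$ and $\{o=1\}$, so it lies in one of them. Choose a component containing $h_0$, and choose a target component for each component and letter. This is a DFA for $L$. ∎

Second, the precision in Discussion 1.8 is optimal up to a constant factor, and the oscillation in Lemma 1.5 cannot be replaced by a memory that sits still. Noise of fixed size is already known to restrict such networks to regular languages [17]. Write $\square$ for a blank. For $s\in\{(_1,(_2\}^d$, write $\bar s$ for the word of closing parentheses that balances $s$.

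**Theorem 2.4.** Fix a GRU or simple tanh RNN with $m$ hidden nodes, and any acceptance rule that depends on the final hidden state. There is a constant $C\ge2$ such that the following holds for all $d\ge1$ and $0<\eta\le1$. Suppose that for all $s,s'\in\{(_1,(_2\}^d$ and $j\ge0$, every $\eta$-noisy run on $s\,\square^j\,\overline{s'}$ accepts exactly when $s=s'$. Then:

(a) $\eta\le C\,2^{-d/m}$.

(b) For each $p\ge1$, there are at most $C^p\log_2^m(2/\eta)$ words $s$ whose noiseless run on $s\,\square\square\cdots$ satisfies $\|h_{t+p}-h_t\|_\infty\le\eta/10$ for some $t\ge d$.

*Proof.* (a) If the noiseless states after two different words $s$ were within $\eta$, noise at step $d$ could turn one into the other. So $\mathcal B$ contains $2^d$ points at mutual distance greater than $\eta$, and $2^d\le(3B/\eta)^m$.

(b) Let $G$ be the update on a blank. It extends holomorphically to a complex $r$-neighborhood of $\mathcal B$ in the maximum norm, with some Lipschitz constant $\ell\ge1$ there. Since $G(\mathcal B)\subseteq\mathcal B$, the map $G^p-\mathrm{id}$ is holomorphic on the $r\ell^{-p}$-neighborhood, with a bound independent of $p$.

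Divide $\mathcal B$ into $2^{O(p)}$ cubes of side at most $r\ell^{-p}/2$. Apply Cauchy's estimate on complex lines through the center of a cube. It shows that the Taylor polynomial $T$ of degree $D$ approximates $G^p-\mathrm{id}$ on that cube to within $O(2^{-D})$. Take $D=O(\log(2/\eta))$ so that this error is at most $\eta/10$.

Milnor [18] proved that a subset of $\mathbb R^m$ defined by non-strict polynomial inequalities whose degrees sum to $\Delta$ has at most $\frac12(\Delta+2)(\Delta+1)^{m-1}$ connected components. So the part of the cube where $\|T\|_\infty\le\eta/5$ has $O(D^m)$ components. Each state $h_t$ as in (b) lies in one of these components.

On a component we have $\|G^p(h)-h\|_\infty\le3\eta/10$. Any two of its points are joined by a finite chain inside it with steps of size at most $\eta/2$. The adversary can follow this chain by making one perturbation of size at most $\eta$ after every $p$ blanks. If states for two different words $s$ lay in the same component, the adversary could therefore turn one into the other. So the number of words is at most the total number of components, which is $2^{O(p)}D^m$. ∎

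**Discussion 2.5.** Take $\eta=\kappa^{d+1}$, as in Theorem 2.1, and sum (b) over $p\le d/(2\log_2C)$. Apart from $2^{d/2}\operatorname{poly}(d)$ of the $2^d$ possible stacks, the hidden state during a pause needs $\Omega(d)$ steps to return to within $\eta/10$ of any earlier value. In particular, it cannot converge to a fixed point or a short cycle.

## 3 Suggestions for Further Research

We have not shown that a GRU with finite weights recognizes all of $D_2$ with a constant margin. The proof uses orderedness twice. In Lemma 1.3 it bounds the number of siblings, so that errors cannot accumulate along a long list. In Lemma 1.4 it prevents one mismatch from cancelling another. The first obstacle calls for a version of Lemma 1.5 that works while the stack is changing. We do not know how to overcome the second.

There are also two quantitative questions. Our oscillators take $2^{\Theta(d)}$ steps per turn when holding $d$ opening parentheses, while Theorem 2.4 requires only $\Omega(d)$. It would be useful to know the shortest possible period. Also, our weights are real numbers obtained from a density theorem. An explicit small network, preferably with rational weights, would allow the mechanism to be tested experimentally.

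## A.1. Examples for $O_2$

Take $\varphi$ to be the identity on parentheses, erasing $\square$.

- **Input $(_2(_1\,\square^j\,)_1(_2)_2)_2$.** The word is ordered and its residue is empty. For every $j$, the stack vector returns to within $O(\rho^2)$ of $\rho e_\bot$. The network accepts.
- **Input $(_1)_1(_2(_1)_1$.** The word is ordered and its residue is $(_2$. The stack vector ends in $C_{(_2}(2\gamma)$. The network rejects.
- **Input $(_2)_1(_1)_2$.** The four matrices multiply to the identity, so their product does not reveal the mismatches. The factor $)_1(_1$ is not ordered, and the finite control rejects.
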